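# On the proximal terms which allow an outer approximation algorithm to discard its cuts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fukushima showed that a cutting plane method may discard every old cut if a squared Euclidean distance is subtracted from the objective of its subproblems. This paper asks which other terms have the same effect. Let $D(x,y)\ge0$ be continuous, convex in $x$, and zero exactly when $x=y$. If $D$ is defined on all of $\mathbb R^n$ and $n\ge3$, we prove that all bounded runs satisfying Fukushima's conditions have only feasible limit points if and only if the balls of $D$ are those of a Bregman distance. This is also equivalent to the absence of cycles in successive projections onto halfspaces with a common interior point, which gives a converse of Bregman's convergence theorem. No differentiability is assumed, and the result is false in the plane. For smooth nondegenerate terms on an open convex set, with $n\ge3$, convergence forces the associated metric to be conformal to a Hessian metric. For separable terms of this kind on the positive orthant we obtain an exact criterion. It shows that the customary inequalities for $\varphi$-divergences are necessary as well as sufficient for all runs confined to compact subsets of the orthant to have only optimal limit points.

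**Keywords:** Outer approximation algorithm, cutting plane, Bregman distance, successive projections, $\varphi$-divergence.

## 1. Introduction

The cutting plane method of Kelley [12] keeps every cut that it generates. Fukushima [7] found that this becomes unnecessary when the term $\|x-x^k\|^2/(2t_k)$ is subtracted from the objective of the $k$th subproblem. His convergence theorem asks only that the parameters $t_k$ tend to zero slowly, and that the depth of each cut be at least a fixed fraction of the distance to the feasible set. One cut per subproblem is then enough, and it may come from an inexact subgradient. Related methods have since been developed for variational inequalities and stochastic problems; see, for example, [8,15].

Neither condition depends on the form of the added term. One might prefer a polyhedral norm, a metric adapted to the current point, or an entropy-like distance. It is therefore natural to ask which terms allow the cuts to be discarded.

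Much is known about sufficient conditions in related settings. Bregman [5] proved convergence of successive projections for the distances

$$B_h(x,y)=h(x)-h(y)-\nabla h(y)(x-y),$$

and his argument has been extended to a wide class of algorithms [4]. Proximal methods have also been analyzed for $\varphi$-divergences [17] and for second order homogeneous kernels [3]. Auslender and Teboulle [2] unified these cases by assuming an auxiliary distance which satisfies a three-point inequality.

The results in the opposite direction that we know start from a property stronger than convergence. In dimension at least three, a norm is Euclidean if its metric projections are nonexpansive [13], or if alternating projections onto two subspaces always converge to the *nearest* point of their intersection [16]. Csiszár [6] derived separable Bregman distances from axioms which include locality and transitivity of projections. Alvarez, Bolte and Brahic [1] showed that a Riemannian metric is a Hessian if all the vector fields $y\mapsto y-z$ are gradients for it. These results leave open whether an algorithm might converge for some other reason.

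The purpose of this paper is to derive the structure from convergence alone. For terms defined on all of $\mathbb R^n$, $n\ge3$, we show that there are only two possibilities. Either the projections defined by the term are Bregman projections, or the algorithm can cycle forever outside the feasible set, even when that set is a Euclidean ball. In particular, every non-Euclidean norm fails, and so does every continuously varying metric which is not a scalar multiple of a fixed one. On a proper open subset of $\mathbb R^n$, other terms can succeed. For smooth nondegenerate terms and $n\ge3$, we show that convergence still produces a convex function $h$. Under a connectedness assumption, or for separable terms on the orthant, convergence is equivalent to monotonicity of the projections with respect to $B_h$.

Throughout, convergence is required for every value of the depth constant, as in [7], and only for runs which stay in a compact subset of the domain. The sufficiency proofs follow familiar lines, and the contribution lies in the necessity.

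Section 2 states the algorithm and gives one criterion for failure and one for convergence. Section 3 treats terms on the whole space, and Section 4 treats terms on an open convex set. Section 5 applies the results to particular distances.

## 2. Basic algorithm and its cycles

Let $\Omega\subset\mathbb R^n$ be a nonempty open convex set. We consider the problem

$$\begin{array}{ll}\text{maximize}&cx,\\ \text{subject to}&x\in S,\end{array}\tag{P}$$

where $S\subset\Omega$ is nonempty, compact and convex. Juxtaposition of vectors denotes the inner product, and $\|\cdot\|$ and $\operatorname{dist}[\cdot,\cdot]$ are Euclidean.

A *proximal term* on $\Omega$ is a continuous function $D:\Omega\times\Omega\to[0,\infty)$ such that $D(\cdot,y)$ is convex, and $D(x,y)=0$ if and only if $x=y$. Its *balls* with center $y$ are the sets $\{x\mid D(x,y)\le r\}$, $r>0$. We write $\partial D(x,y)$ for the subdifferential in the first argument. By continuity of $D$, this mapping is locally bounded and has a closed graph. The subgradient inequality gives

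$$p(x-y)>0\qquad\text{for }x\ne y,\ p\in\partial D(x,y).\tag{2.1}$$

The following algorithm is that of [7] when $\Omega=\mathbb R^n$ and $D(x,y)=\frac12\|x-y\|^2$, except that we omit the stopping test.

**Basic algorithm.**

*Step 0.* Choose positive numbers $t_k$ and a point $x^1\in\Omega$. Put $k=1$.

*Step 1.* Choose a closed convex set $T_k\supset S$.

*Step 2.* Let $x^{k+1}$ be any solution of

$$\begin{array}{ll}\text{maximize}&cx-D(x,x^k)/t_k,\\ \text{subject to}&x\in T_k\cap\Omega.\end{array}\tag{SP$_k$}$$

Replace $k$ by $k+1$ and go to Step 1.

A point $x^{k+1}\in T_k\cap\Omega$ solves (SP$_k$) if and only if some $p^k\in\partial D(x^{k+1},x^k)$ satisfies

$$p^k(z-x^{k+1})\ge t_kc(z-x^{k+1})\qquad\forall z\in T_k\cap\Omega.\tag{2.2}$$

The two conditions of [7] are as follows.

**Condition C1.** $t_k\to0$ and $\sum_kt_k=\infty$.

**Condition C2.** For some $\kappa\ge1$ and all $k$, $\operatorname{dist}[x^k,S]\le\kappa\operatorname{dist}[x^k,T_k]$.

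By a *run* we mean an infinite sequence $\{x^k\}$ which is generated under Conditions C1 and C2 and stays in a compact subset of $\Omega$. The last requirement is automatic if the sets $T_k$ lie in a fixed compact set $X\subset\Omega$, as they do in [7, Section 3].

We call $D$ *admissible* if, for every problem (P), every limit point of every run is optimal. We call it *weakly admissible* if every such limit point is feasible.

We now describe the obstruction to these properties. A *trap* consists of a point $z\in\Omega$, points $y^1,\dots,y^m,y^{m+1}=y^1$ of $\Omega$ with $y^{i+1}\ne y^i$, and vectors $p^i\in\partial D(y^{i+1},y^i)$, such that

$$p^i(z-y^{i+1})>0,\qquad i=1,\dots,m.\tag{2.3}$$

The point $y^{i+1}$ minimizes $D(\cdot,y^i)$ over the halfspace $\{x\mid p^i(x-y^{i+1})\ge0\}$. Thus a trap is the same thing as a nontrivial cycle of successive $D$-projections onto halfspaces which have a common interior point in $\Omega$.

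**Lemma 2.1.** *Suppose that $D$ has a trap. Then there is a Euclidean ball $S\subset\Omega$, containing none of the $y^i$, with the following property. Whenever Condition C1 holds and $\sup_kt_k\|c\|$ is small enough, the periodic sequence $y^1,\dots,y^m,y^1,\dots$ is a run in which every $T_k$ is a halfspace. In particular, $D$ is not weakly admissible.*

**Proof.** By (2.1) and (2.3), there are a closed ball $S\subset\Omega$ about $z$ and a $\delta>0$ such that $\|q-p^i\|\le\delta$ implies

$$q(x-y^{i+1})\ge0\quad\forall x\in S,\qquad q(y^i-y^{i+1})\le-\delta .$$

Let $t_k\|c\|\le\delta$ for all $k$. When $x^k=y^i$, put $q=p^i-t_kc$ and $T_k=\{x\mid q(x-y^{i+1})\ge0\}$. Then $S\subset T_k$, and (2.2) holds with $x^{k+1}=y^{i+1}$. Moreover $\operatorname{dist}[x^k,T_k]\ge\delta/(\|p^i\|+\delta)$. Since the iterates take finitely many values, Condition C2 holds. □

These cuts are among those permitted in [7, Algorithm 3.2]. To see this, let $r$ be the radius of $S$ and put $g(x)=\|x-z\|-r$. Write $T_k=\{x\mid\delta_k+\gamma(x-x^k)\le0\}$ with $\|\gamma\|=1$. The inclusion $S\subset T_k$ gives $\delta_k+\gamma(x-x^k)\le g(x)$ for all $x$. Hence $T_k$ is the cut given by the $\epsilon_k$-subgradient $\gamma$ of $g$ at $x^k$, where $\epsilon_k=g(x^k)-\delta_k\le(1-1/\kappa)g(x^k)$.

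The next lemma adapts the proof of [7, Theorem 2.2] to an auxiliary distance in the manner of [2].

**Lemma 2.2.** *Let $V:\Omega\times\Omega\to[0,\infty)$ be continuous and vanish exactly on the diagonal.*

(a) *Suppose that $V(z,x)<V(z,y)$ whenever $x\ne y$, $p\in\partial D(x,y)$ and $p(z-x)\ge0$. Then $D$ is weakly admissible.*

(b) *Suppose in addition that for each compact $K\subset\Omega$ there is a $\mu>0$ such that*

$$V(z,y)-V(z,x)\ge\mu\,p(z-x)$$

*whenever $x,y,z\in K$, $p\in\partial D(x,y)$ and $p(z-x)>0$. Then $D$ is admissible.*

**Proof.** Consider a run and put $W(y)=\min_{z\in S}V(z,y)$. Let $(y,x)$ be a limit point of the pairs $(x^k,x^{k+1})$. Passing to the limit in (2.2), we find a $p\in\partial D(x,y)$ with $p(z-x)\ge0$ for all $z\in S$. If $x\ne y$, then $W(x)<W(y)$ by assumption. If $x=y$, then $W(x)=0$, because Condition C2 gives $\operatorname{dist}[x^k,S]\le\kappa\|x^{k+1}-x^k\|$.

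By compactness, for each $\eta>0$ there is therefore a $\delta>0$ such that

$$W(x^{k+1})\le\max\{\eta,\ W(x^k)-\delta\}$$

for all large $k$. It follows that $W(x^k)\le\eta$ eventually. This proves (a).

Now let $S^*$ be the optimal set, let $f^*$ be the optimal value, and put $W^*(y)=\min_{z\in S^*}V(z,y)$. Fix $\eta>0$. Since all limit points are feasible, there is an $\epsilon>0$ such that, for large $k$, the inequality $W^*(x^{k+1})\ge\eta$ implies $cx^{k+1}\le f^*-\epsilon$. In that case (2.2) gives $p^k(z-x^{k+1})\ge\epsilon t_k$ for all $z\in S^*$. Taking $K$ to contain $S$ and the run, we obtain

$$W^*(x^{k+1})\le\max\{\eta,\ W^*(x^k)-\mu\epsilon t_k\}$$

for large $k$. By Condition C1, $W^*(x^k)\le\eta$ eventually. □

If $h$ is strictly convex and continuously differentiable on $\Omega$, then $B_h$ is a proximal term and

$$B_h(z,y)-B_h(z,x)=B_h(x,y)+(\nabla h(x)-\nabla h(y))(z-x).\tag{2.4}$$

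So $B_h$ is admissible, by Lemma 2.2 with $V=B_h$.

In constructing traps we shall use an elementary fact. If real numbers $a_1,\dots,a_m$ have mean $\bar a$, then there are $\eta_1,\dots,\eta_m,\eta_{m+1}=\eta_1$ such that

$$a_i+\eta_{i+1}-\eta_i=\bar a,\qquad i=1,\dots,m.\tag{2.5}$$

## 3. Proximal terms on the whole space

In Lemmas 3.1–3.4 we assume that $\Omega=\mathbb R^n$, that $n\ge3$, and that $D$ has no trap. The function $h$ will be recovered from the directions of the subgradients of $D$.

**Lemma 3.1.** *For $x\ne y$, all elements of $\partial D(x,y)$ are positive multiples of one unit vector $u(x,y)$. This vector is continuous in $(x,y)$ and satisfies*

$$u(y,x)=-u(x,y),\qquad u(x,y)(x-y)>0.$$

*For distinct $x,y,w$, the convex hull of $u(x,y)$, $u(y,w)$, $u(w,x)$ contains the origin.*

**Proof.** Take any closed polygon $y^1,\dots,y^m$ with consecutive vertices distinct, and any $p^i\in\partial D(y^{i+1},y^i)$. If the convex hull of the $p^i$ did not contain the origin, there would be a vector $e$ with $p^ie>0$ for all $i$. Then (2.3) would hold for $z=Le$ with $L$ large, contrary to our assumption.

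The $p^i$ are nonzero by (2.1). For $m=2$ we conclude that every element of $\partial D(x,y)$ is a negative multiple of every element of $\partial D(y,x)$. Hence $u$ is well defined and antisymmetric. It is continuous because $\partial D$ is locally bounded and has a closed graph. The inequality is (2.1), and the case $m=3$ gives the last assertion. □

The balls of $D$ are compact, since the convex function $D(\cdot,y)$ has the bounded level set $\{y\}$. By the Kuhn–Tucker conditions, a boundary point $w$ of a ball with center $y$ maximizes a linear function $e\ne0$ over that ball if and only if $u(w,y)=e/\|e\|$. In particular,

$$u(\cdot,y)\ \text{takes every unit vector as a value.}\tag{3.1}$$

Below, two vectors are called parallel if they are linearly dependent.

**Lemma 3.2.** *If two of the vectors $u(x,y)$, $u(y,w)$, $u(w,x)$ are parallel, then all three are.*

**Proof.** We may suppose that $u(w,y)=e$ and $u(x,y)=\pm e$. Let $K$ be the ball with center $y$ which has $w$ on its boundary, and let $\Phi$ be the set of maximizers of $e$ over $K$. Then $w\in\Phi$, and $u(v,y)=e$ for all $v\in\Phi$.

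For each nonzero $f$ orthogonal to $e$, let $w_j$ maximize $e+f/j$ over $K$, and let $w_f$ be a limit point of $\{w_j\}$. Then $w_f\in\Phi$. For $v\in\Phi$ we have $(e+f/j)(w_j-v)\ge0$ and $e(w_j-v)\le0$, so $fw_j\ge fv$. Thus $w_f$ maximizes $f$ over $\Phi$.

If $u(v,y)=\pm e$, then $u(v,y)$ and $u(w_j,y)$ span the same plane as $e$ and $f$. By Lemma 3.1 this plane contains $u(w_j,v)$. In the limit,

$$u(w_f,v)\in\operatorname{span}\{e,f\}\qquad\text{if }v\ne w_f\text{ and }u(v,y)=\pm e.\tag{3.2}$$

Let $f$ and $f'$ be independent and orthogonal to $e$. If $w_f\ne w_{f'}$, two applications of (3.2) give $u(w_f,w_{f'})=\pm e$. This contradicts the inequality in Lemma 3.1, since $e(w_f-w_{f'})=0$. So $w_f=w_{f'}$.

As $n\ge3$, any two choices of $f$ are each independent of some third choice. Hence all the points $w_f$ coincide. This one point maximizes both $f$ and $-f$ over $\Phi$ for every $f$ orthogonal to $e$. Therefore $\Phi=\{w\}$ and $w_f=w$. Now (3.2), with $v=x$ and two independent choices of $f$, gives $u(w,x)=\pm e$. □

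We call a triple of distinct points *flat* if its three vectors are parallel, and *proper* otherwise. By Lemmas 3.1 and 3.2, the vectors of a proper triple are pairwise independent, and a combination of them with strictly positive coefficients vanishes.

The next lemma assigns consistent lengths to these vectors. A similar rescaling is used by Gilboa and Schmeidler [9] in decision theory.

**Lemma 3.3.** *There is a continuous map $F:\mathbb R^n\to\mathbb R^n$ such that $F(x)-F(y)$ is a positive multiple of $u(x,y)$ for all $x\ne y$.*

**Proof.** Put $v(x)=u(x,0)$ for $x\ne0$. If $v(x)$ and $v(y)$ are independent, the triple $0,x,y$ is proper. So there is a unique $\rho(x,y)>0$ such that $u(x,y)$ is a positive multiple of $\rho(x,y)v(x)-v(y)$. Clearly $\rho(y,x)=1/\rho(x,y)$. We claim that

$$\rho(x,y)\rho(y,w)\rho(w,x)=1\tag{3.3}$$

whenever $v(x),v(y),v(w)$ are pairwise independent.

Suppose first that these three vectors are linearly independent. In the basis which they form for their span, $u(x,y)$, $u(y,w)$ and $u(w,x)$ are multiples of

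$$(\rho(x,y),-1,0),\qquad(0,\rho(y,w),-1),\qquad(-1,0,\rho(w,x)).$$

They are dependent by Lemma 3.1, and the vanishing of the determinant is (3.3). If instead $v(x),v(y),v(w)$ span a plane, use (3.1) to choose $b$ with $v(b)$ outside it. The first case gives $\rho(x,y)=\rho(x,b)/\rho(y,b)$, and likewise for the other two pairs. Again (3.3) follows.

Fix $a\ne0$. For $x\ne0$, choose $b$ with $v(b)$ parallel to neither $v(x)$ nor $v(a)$, and put $\mu(x)=\rho(x,b)\rho(b,a)$. By (3.3), two choices of $b$ with independent $v(b)$ give the same value. Any two choices can be compared through a third, so $\mu$ is well defined. Using the same $b$ for $x$ and $y$, we get $\rho(x,y)=\mu(x)/\mu(y)$. Define

$$F(0)=0,\qquad F(x)=\mu(x)v(x).$$

Then $F(x)-F(y)$ is a positive multiple of $u(x,y)$ if one of the two points is $0$, or if $v(x)$ and $v(y)$ are independent.

In the remaining case the triple $0,x,y$ is flat, so $u(x,y)$, $F(x)$ and $F(y)$ are parallel to $v(x)$. Choose $b$ with $v(b)$ not parallel to $v(x)$. The triple $0,x,b$ is proper, so $u(x,b)$ is not parallel to $u(x,y)$. Hence the triple $x,y,b$ is proper, and

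$$u(x,y)=\alpha(F(x)-F(b))+\beta(F(b)-F(y))$$

for some $\alpha,\beta>0$. Since $F(b)$ is not parallel to $v(x)$, we must have $\alpha=\beta$. This settles the remaining case.

Finally, given $x^0$, use (3.1) to choose $b,b'$ with $u(b,x^0)$ and $u(b',x^0)$ independent. For $x$ near $x^0$, the point $F(x)$ is the intersection of the lines $F(b)+\mathbb Ru(b,x)$ and $F(b')+\mathbb Ru(b',x)$. Their directions are independent and continuous in $x$, so $F$ is continuous at $x^0$. □

So far only cycles of length two and three have been used. Longer cycles show that $F$ is a gradient.

**Lemma 3.4.** *There is a strictly convex, continuously differentiable function $h$ on $\mathbb R^n$ with $\nabla h=F$.*

**Proof.** By Lemmas 3.1 and 3.3, $(F(x)-F(y))(x-y)>0$ for $x\ne y$. So $F$ is injective. By invariance of domain it is a homeomorphism onto an open set $U$. Let $G=F^{-1}$.

Suppose that the line integral of $G$ around some triangle contained in $U$ is not zero, and orient the triangle so that the integral is negative. For a sufficiently fine subdivision $q^1,\dots,q^m,q^{m+1}=q^1$ of its boundary, the numbers

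$$a_i=-(q^{i+1}-q^i)G(q^{i+1})$$

have mean $\bar a>0$. Choose $\eta_i$ as in (2.5). Since $n\ge3$, there is a unit vector $e$ orthogonal to the plane of the triangle. For large $L$ put

$$y^i=G(q^i+\eta_ie/L),\qquad z=Le.$$

Then $(F(y^{i+1})-F(y^i))z=\eta_{i+1}-\eta_i$, and therefore

$$(F(y^{i+1})-F(y^i))(z-y^{i+1})\to\eta_{i+1}-\eta_i+a_i=\bar a\qquad\text{as }L\to\infty.$$

By Lemma 3.3 this yields a trap, a contradiction.

It follows that on each open Euclidean ball $U_0\subset U$ we have $G=\nabla\psi$ for some function $\psi$. This function is convex because $G$ is monotone. For $x$ in the open set $G(U_0)$, the maximum $h_0(x)$ of $xq-\psi(q)$ over $q\in U_0$ is attained at $q=F(x)$. Hence

$$F(x)(x'-x)\le h_0(x')-h_0(x)\le F(x')(x'-x)$$

for $x,x'\in G(U_0)$, and so $\nabla h_0=F$ there. Thus $F$ is locally a gradient. Since $\mathbb R^n$ is simply connected, $F=\nabla h$ for some $h$, and $h$ is strictly convex because $F$ is strictly monotone. □

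We can now answer the question for terms on the whole space.

**Theorem 3.5.** *Let $D$ be a proximal term on $\mathbb R^n$, $n\ge3$. The following are equivalent.*

(i) *$D$ is weakly admissible.*

(ii) *$D$ has no trap.*

(iii) *There are a strictly convex, continuously differentiable function $h$ on $\mathbb R^n$ and strictly increasing functions $\phi_y$ on $[0,\infty)$ such that*

$$D(x,y)=\phi_y(B_h(x,y))\qquad\forall x,y\in\mathbb R^n.$$

*In particular, every admissible term has the same balls, center by center, as a Bregman distance $B_h$, and every such $B_h$ is admissible.*

**Proof.** Lemma 2.1 shows that (i) implies (ii).

Assume (ii), take $h$ from Lemma 3.4, and fix $y$. For $r>0$, the set $\{x\mid B_h(x,y)=r\}$ is the boundary of a compact convex set and is a connected $C^1$ hypersurface. Its normal at $x$ is $F(x)-F(y)$. The velocity of any $C^1$ curve in it is therefore orthogonal to all subgradients of $D(\cdot,y)$ at the current point. So $D(\cdot,y)$ has derivative zero along the curve, and is constant on the hypersurface. Both $D(\cdot,y)$ and $B_h(\cdot,y)$ increase strictly and without bound along rays from $y$. This gives (iii).

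Assume (iii), and let $x\ne y$ and $p\in\partial D(x,y)$. Then $p$ is a nonzero outward normal at $x$ to a ball of $D$, which is also a ball of $B_h$ with center $y$. So $p$ is a positive multiple of $\nabla h(x)-\nabla h(y)$. By (2.4), Lemma 2.2(a) applies with $V=B_h$, and (i) follows. The admissibility of $B_h$ was noted after (2.4). □

The functions $\phi_y$ do not affect projections, but they rescale the parameters $t_k$. This is why (iii) alone does not guarantee optimality. For instance, with $D(x,y)=\|x-y\|$ the algorithm stays at any feasible point once $t_k\|c\|<1$. For squared norms the two notions of admissibility agree when $n\ge3$.

**Corollary 3.6.** *Let $n\ge3$ and $D(x,y)=\frac12N_y(x-y)^2$, where $N_y(d)$ is a norm in $d$ and is continuous in $(y,d)\in\mathbb R^n\times\mathbb R^n$. Then $D$ is weakly admissible if and only if*

$$N_y(d)^2=\lambda(y)\,dQd$$

*for a fixed symmetric positive definite matrix $Q$ and a positive function $\lambda$. In that case $D$ is admissible.*

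**Proof.** Suppose that (iii) holds. Since $D(y+d,y)=D(y-d,y)$, the same is true of $B_h$, that is,

$$h(y+d)-h(y-d)=2\nabla h(y)d.$$

Differentiation in $d$ gives $\nabla h(y+d)+\nabla h(y-d)=2\nabla h(y)$. A continuous map which preserves midpoints is affine. Hence $B_h(x,y)=\frac12(x-y)Q(x-y)$, and the unit ball of each $N_y$ is a sublevel set of $dQd$. This gives the stated form.

Conversely, if $N_y$ has this form, then $\lambda$ is continuous. By (2.4), Lemma 2.2 applies with $V=B_h$, $h(x)=\frac12xQx$ and $\mu=1/\max_K\lambda$. □

The restriction on the dimension cannot be removed. The next proof rests on the idea, found in Karlovitz [11], of measuring projections in a normed plane by the rotated dual norm.

**Proposition 3.7.** *Let $N$ be a norm on $\mathbb R^2$ such that $N^2$ has a Lipschitz gradient. Then $D(x,y)=\frac12N(x-y)^2$ is admissible. Unless $N$ comes from an inner product, $D$ is not of the form* (iii).

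**Proof.** The last assertion follows from the first part of the proof of Corollary 3.6, which does not use the dimension.

Put $\tilde N(v)=\max\{\det(v,w)\mid N(w)\le1\}$ and $V(z,y)=\tilde N(z-y)^2$. The norm $\tilde N$ is a rotation of the dual of the smooth norm $N$, so $\tilde N^2$ is strictly convex.

Let $d=x-y\ne0$, $\hat d=d/N(d)$, $a=\nabla N(d)$ and $v=z-x$. Then $\partial D(x,y)$ consists of $p=N(d)a$. Suppose that $pv>0$. Let $w$ attain the maximum defining $\tilde N(v)$, and put $b=\nabla N(w)$. Then $b=(-v_2,v_1)/\tilde N(v)$, so $\det(a,b)=av/\tilde N(v)>0$. Since $|aw|\le1$ and $|b\hat d|\le1$,

$$\det(a,b)\det(\hat d,w)=1-(aw)(b\hat d)\ge0.$$

The map $\nabla N$ is odd and is Lipschitz on the unit circle. Comparing both determinants with the angle between the lines $\mathbb R\hat d$ and $\mathbb Rw$, we get $|\det(a,b)|\le C|\det(\hat d,w)|$, where $C$ depends only on $N$. Therefore

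$$\tilde N(v+d)\ge\det(v+d,w)\ge\tilde N(v)+\frac{pv}{C\tilde N(v)},$$

and so $\tilde N(v+d)^2-\tilde N(v)^2\ge2pv/C$. This is the inequality of Lemma 2.2(b).

By continuity the last inequality also holds when $pv=0$. Applying it to $d/2$ and using strict convexity, we obtain for $pv\ge0$

$$\tilde N(v+d)^2-\tilde N(v)^2>2\{\tilde N(v+d/2)^2-\tilde N(v)^2\}\ge0.$$

This is the hypothesis of Lemma 2.2(a). □

## 4. Proximal terms on an open convex set

The proofs of Section 3 place the point $z$ far away in an arbitrary direction. This is impossible when $\Omega\ne\mathbb R^n$, and we shall see in Section 5 that admissible terms then need not have Bregman balls. Nevertheless, for smooth terms a Bregman distance is still present.

Call a proximal term *regular* if it is of class $C^4$ and the Hessian $M(y)$ of $D(\cdot,y)$ at $y$ is positive definite for every $y$. We write $\nabla D(x,y)$ for the gradient in $x$. Uniformly on compact sets,

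$$\nabla D(x,y)=M(y)(x-y)+O(\|x-y\|^2).\tag{4.1}$$

In this section a *kernel* is a $C^2$ function $h$ on $\Omega$ with positive definite Hessian. We shall be concerned with the property

$$\nabla D(x,y)(z-x)\ge0\ \Longrightarrow\ B_h(z,x)\le B_h(z,y)\qquad\forall x,y,z\in\Omega.\tag{4.2}$$

It says that a $D$-projection onto a halfspace does not increase the Bregman distance from any point of $\Omega$ in that halfspace.

**Lemma 4.1.** *If $D$ is regular and* (4.2) *holds for some kernel $h$, then $D$ is admissible.*

**Proof.** Fix $x\ne y$. The functions $\ell(z)=\nabla D(x,y)(z-x)$ and $\psi(z)=B_h(z,y)-B_h(z,x)$ are affine, and $\ell$ is positive somewhere in $\Omega$. By (4.2) and the Lagrange multiplier theorem [14, Theorem 28.2], there is a $\mu\ge0$ such that $\psi-\mu\ell\ge0$ on $\Omega$. This affine function is positive at $x$, and hence on the whole open set $\Omega$. So Lemma 2.2(a) applies with $V=B_h$.

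Evaluating the same function at $z=y$ gives

$$\mu\ge\frac{B_h(y,x)}{\nabla D(x,y)(x-y)}.$$

For $x,y$ in a compact subset of $\Omega$, the numerator is bounded below and the denominator is bounded above by positive multiples of $\|x-y\|^2$. So $\mu$ is bounded away from zero there. Since $\nabla D(y,y)=0$, the case $x=y$ imposes no condition, and Lemma 2.2(b) applies. □

**Lemma 4.2.** *Let $D$ be regular, let $z\in\Omega$, and let $\gamma$ be a $C^1$ curve in $\Omega$, defined on a compact interval, along which*

$$\dot\gamma M(\gamma)(z-\gamma)>0.\tag{4.3}$$

*Then consecutive points of any sufficiently fine subdivision of $\gamma$ are distinct and satisfy* (2.3).

**Proof.** Let $y=\gamma(s)$ and $x=\gamma(s+\delta)$. By (4.1), $\nabla D(x,y)(z-x)$ equals $\delta$ times the left-hand side of (4.3), plus a term which is $o(\delta)$ uniformly in $s$. It is therefore positive for small $\delta>0$, and this forces $x\ne y$. □

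The following proof begins with the classical argument that a nonintegrable field of hyperplanes has a closed transversal curve; compare its use in demand theory [10]. Here that argument is available for all points $z$ at once, and this determines the form of $M$.

**Theorem 4.3.** *Let $D$ be a regular proximal term on $\Omega\subset\mathbb R^n$, $n\ge3$.*

(a) *If $D$ is weakly admissible, then $M=\lambda\nabla^2h$ for a positive function $\lambda$ and a kernel $h$.*

(b) *Suppose that $M=\lambda\nabla^2h$ as in* (a), *and that the sets $\{y\in\Omega\mid B_h(z,y)=r\}$ are connected or empty for all $z\in\Omega$ and $r>0$. Then weak admissibility, admissibility and* (4.2) *are equivalent.*

**Proof.** (a) By Lemma 2.1 there is no trap. Fix $y\in\Omega$ and define the trilinear form

$$C(v,\xi,\zeta)=\zeta(\partial_\xi M)v-\xi(\partial_\zeta M)v,$$

where the directional derivatives of $M$ are taken at $y$. We first show that

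$$C(v,\xi,\zeta)=0\qquad\text{whenever }\xi M(y)v=\zeta M(y)v=0.\tag{4.4}$$

Suppose not. After scaling $v$ and possibly interchanging $\xi$ and $\zeta$, we may assume that $z=y+v\in\Omega$ and $C(v,\xi,\zeta)>0$. Put $A(x)=M(x)(z-x)$, let $A'$ be its Jacobian at $y$, and choose $e$ with $A(y)e=1$. Let

$$\sigma(s)=\xi\cos s+\zeta\sin s,\qquad a(s)=\dot\sigma(s)A'\sigma(s).$$

Since $M(y)$ is symmetric, the mean of $a$ over a period is

$$\bar a=\tfrac12(\zeta A'\xi-\xi A'\zeta)=\tfrac12C(v,\xi,\zeta)>0.$$

Take a periodic function $\eta$ with $\dot\eta=\bar a-a$, and consider the closed curve $\gamma=y+\epsilon\sigma+\epsilon^2\eta e$. Because $A(y)\dot\sigma=0$, we have

$$A(\gamma)\dot\gamma=\epsilon^2(\dot\eta+a)+O(\epsilon^3)=\epsilon^2\bar a+O(\epsilon^3).$$

For small $\epsilon>0$, Lemma 4.2 now produces a trap. This proves (4.4).

Let $e_1,\dots,e_n$ be orthonormal with respect to $M(y)$. By (4.4), $C(e_i,e_j,e_l)=0$ if $i\notin\{j,l\}$. For distinct $i,j,l$, apply (4.4) to $v=e_i+e_j$, $\xi=e_l$ and $\zeta=e_i-e_j$. This gives $C(e_i,e_l,e_i)=C(e_j,e_l,e_j)$. Denote the common value by $\omega(e_l)$ and extend $\omega$ linearly. Checking on the basis, we find

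$$C(v,\xi,\zeta)=\omega(\xi)\,\zeta Mv-\omega(\zeta)\,\xi Mv.$$

In the standard coordinates this reads

$$\partial_lM_{ij}-\partial_jM_{il}=\omega_lM_{ij}-\omega_jM_{il}.\tag{4.5}$$

If we multiply by $(M^{-1})_{ij}$ and sum over $i$ and $j$, the right-hand side becomes $(n-1)\omega_l$. Hence, as $y$ varies, $\omega$ is a differential form of class $C^1$.

The forms $\theta_i=\sum_jM_{ij}\,\mathrm dy_j$ are a basis at every point, and (4.5) says that $\mathrm d\theta_i=\omega\wedge\theta_i$. Exterior differentiation gives $\mathrm d\omega\wedge\theta_i=0$ for all $i$. Since $n\ge3$, we can choose $i\notin\{j,l\}$ to see that the coefficient of $\theta_j\wedge\theta_l$ in $\mathrm d\omega$ is zero. Thus $\mathrm d\omega=0$.

As $\Omega$ is convex, $\omega=\mathrm d\log\lambda$ for a positive function $\lambda$. Each $\theta_i/\lambda$ is then closed, so $M/\lambda$ is the Jacobian of a map on $\Omega$. This Jacobian is symmetric and positive definite, so the map is the gradient of a kernel $h$.

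(b) In view of Lemmas 2.1 and 4.1, it suffices to construct a trap when (4.2) fails. In that case $x\ne y$, and after a small displacement of $z$ we have

$$\nabla D(x,y)(z-x)>0,\qquad B_h(z,x)>B_h(z,y).$$

By (2.1), $z\ne y$, so $r=B_h(z,y)$ is positive. The gradient of $B_h(z,\cdot)$ at $w$ is $-M(w)(z-w)/\lambda(w)$. Hence (4.3) means that $B_h(z,\gamma)$ has negative derivative. In particular, $B_h(z,\cdot)$ has positive derivative along rays from $z$.

The segment from $x$ to $z$ meets the connected hypersurface $\{w\mid B_h(z,w)=r\}$ at a point $x'$. Join $x'$ to $y$ within this hypersurface by a $C^1$ curve $\sigma(s)$, $0\le s\le1$. For small $\epsilon>0$, let $\gamma(s)$ be the point on the ray from $z$ through $\sigma(s)$ at which

$$B_h(z,\gamma(s))=r+\epsilon(1-s).$$

By the implicit function theorem and compactness, $\gamma$ is a $C^1$ curve in $\Omega$. It starts between $x$ and $x'$ and ends at $y$. Both the segment from $x$ to $\gamma(0)$ and the curve $\gamma$ satisfy (4.3). Their subdivisions from Lemma 4.2, followed by the single step from $y$ to $x$, form a trap. □

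The connectedness assumption in (b) holds, for example, when all the sets $\{y\in\Omega\mid B_h(z,y)\le r\}$ are compact. Each ray from $z$ then meets each of the hypersurfaces exactly once, so they are homeomorphic to spheres.

For separable terms on the orthant no such assumption is needed, and the criterion becomes the three-point inequality of [2]. Below, primes on $E$ denote derivatives in the first argument.

**Theorem 4.4.** *Let $E$ be a regular proximal term on $(0,\infty)$, and let $h$ be a function of one variable with $h''(s)=E''(s,s)$. Let $n\ge2$ and $D(x,y)=\sum_jE(x_j,y_j)$ on $\Omega=(0,\infty)^n$. Then weak admissibility and admissibility of $D$ are both equivalent to*

$$E'(x,y)(z-x)\le B_h(z,y)-B_h(z,x)\qquad\forall x,y,z>0.\tag{4.6}$$

**Proof.** Summing (4.6) over the coordinates gives (4.2) for the kernel $\sum_jh(x_j)$. So (4.6) implies admissibility by Lemma 4.1.

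Suppose that (4.6) fails at $x,y,z$, so that $x\ne y$. Let $s_1=y$, and let $s_2=x,s_3,\dots,s_{m+1}=y$ be equally spaced. Put $a_i=E'(s_{i+1},s_i)(z-s_{i+1})$. By (4.1), as $m\to\infty$,

$$\sum_{i=1}^ma_i\to E'(x,y)(z-x)+\int_x^yh''(s)(z-s)\,\mathrm ds .$$

The integral equals $B_h(z,x)-B_h(z,y)$, so the limit is positive. Fix $m$ such that the mean $\bar a$ is positive, and take $\eta_i$ from (2.5). For large $L$ put

$$y^i=\Bigl(s_i,\ 1+\frac{\eta_i}{h''(1)L},\ 1,\dots,1\Bigr),\qquad\bar z=(z,L,1,\dots,1).$$

By (4.1) again, $\nabla D(y^{i+1},y^i)(\bar z-y^{i+1})$ tends to $a_i+\eta_{i+1}-\eta_i=\bar a$ as $L\to\infty$. So $D$ has a trap, and it is not weakly admissible by Lemma 2.1. □

## 5. Examples

Traps can be very simple. Take $D(x,y)=\frac12\|x-y\|_4^2$ on $\mathbb R^3$ and the inequalities

$$8x_1-x_2-x_3\ge9,\qquad-x_1+8x_2-x_3\ge9,\qquad-x_1-x_2+8x_3\ge9,$$

all of which hold strictly at $(2,2,2)$. The gradient of $D(\cdot,y)$ is a positive multiple of the vector with components $(x_j-y_j)^3$. Hence projection onto the most violated inequality generates the cycle

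$$(-1,0,1)\to(1,-1,0)\to(0,1,-1)\to(-1,0,1).$$

By Proposition 3.7, the same norm has no trap in the plane.

We next apply Theorem 4.4 to the two families used in [2,3,17].

**Corollary 5.1.** *Let $n\ge2$ and $\Omega=(0,\infty)^n$. Let $\varphi$ be a convex $C^4$ function on $(0,\infty)$ with $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)=1$.*

(a) *The term $\sum_jy_j\varphi(x_j/y_j)$ is admissible if and only if*

$$1-1/\tau\le\varphi'(\tau)\le\log\tau\qquad\forall\tau>0.$$

(b) *The term $\sum_jy_j^2\varphi(x_j/y_j)$ is admissible if and only if*

$$\tfrac12(\tau-1/\tau)\le\varphi'(\tau)\le\tau-1\qquad\forall\tau>0.$$

*In either case, a term which violates the inequalities has a trap.*

**Proof.** Put $\tau=x/y$. In case (a), $h''(s)=1/s$ and (4.6) reads

$$\varphi'(\tau)(z-x)\le z\log\tau-x(1-1/\tau).$$

In case (b), $h''=1$, and (4.6) divided by $y$ reads

$$\varphi'(\tau)(z-x)\le z(\tau-1)-\tfrac12x(\tau-1/\tau).$$

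Since $z$, $x$ and $\tau$ are independent positive variables, we may compare the coefficients of $z$ and of $x$ separately. The trap is the one constructed in the proof of Theorem 4.4. □

The inequalities in (a) are those which appear as a hypothesis in the theory of proximal methods [2,17]. For the present algorithm they cannot be relaxed at any value of $\tau$. Similarly, consider the logarithmic-quadratic function

$$\varphi(\tau)=\tfrac\nu2(\tau-1)^2+\mu(\tau-1-\log\tau),\qquad\mu,\nu>0,\quad\mu+\nu=1.$$

The lower bound in (b) is the mean of $\tau-1$ and $1-1/\tau$. So the corresponding term is admissible exactly when $\nu\ge\mu$, which is the threshold found as a sufficient condition in [2,3].

For the power divergences, $\varphi'(\tau)=(\tau^\alpha-1)/\alpha$, read as $\log\tau$ when $\alpha=0$. This is strictly increasing in $\alpha$ for $\tau\ne1$, so (a) holds exactly for $-1\le\alpha\le0$. Both Kullback–Leibler divergences and the squared Hellinger distance are therefore admissible, while Pearson's $\chi^2$ distance ($\alpha=1$) is not. Indeed, $\chi^2$-projections onto

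$$2x_1-x_2\ge3,\qquad2x_2-x_1\ge3$$

alternate between $(1,2)$ and $(2,1)$, although $(4,4)$ is strictly feasible.

For $\alpha=-1$ and the same two points, the vectors $\nabla D(x,y)$ and $\nabla D(y,x)$ are $(\frac12,-1)$ and $(-1,\frac12)$. They are not opposite in direction, so this admissible term does not have Bregman balls. Thus Theorem 3.5 does not extend to all open convex sets.

Finally, we note the scope of the negative results. The constant $\kappa$ in Lemma 2.1 depends on the trap and may be large, and the cuts in general come from inexact subgradients. We have not determined which terms succeed when $\kappa$ is fixed in advance, or when only exact subgradients of one constraint function are allowed. Nor do we claim that the conditions above are necessary for proximal methods which use the whole feasible set at every step.
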